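# Pinsker without Commutativity: Sharp Minimaxity of Linear Estimators via Complementary Slackness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ridge regression and its relatives recover a norm-bounded signal by applying a linear map to noisy measurements. Two classical theorems limit what a nonlinear estimator could gain in worst-case risk: at most a factor $\mu^*\approx1.25$, and asymptotically nothing (Pinsker's theorem). Both assume that the design, the constraint and the loss are diagonal in a common basis. This fails under covariate shift and random design, where the best general guarantee has been a factor of 4. We remove the assumption for all ellipsoids in Gaussian noise. First, we use complementary slackness to split the loss into scalar problems, which shows that the sharp factor is still $\mu^*$ for arbitrary fixed designs and quadratic losses. Next, we prove an additive bound that also covers random designs: nonlinearity saves at most 25 times the risk of the hardest single linear functional. This order is optimal. As a consequence, Pinsker's theorem holds with an $O(\sigma^2)$ remainder, and the minimax risk of kernel regression under bounded covariate shift is determined up to an additive $O(\log n/n)$.

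## 1 Introduction

Many learning problems ask for a signal of bounded norm, given noisy linear measurements of it. Examples include linear regression, kernel regression and linear inverse problems. The standard estimators for these tasks are linear in the responses, and the best of them can be found by convex optimization. The best *arbitrary* estimator is usually unknown, even in one dimension. A basic question is how much is lost by staying linear.

Such a problem involves three quadratic forms: one for the design, one for the constraint and one for the loss. In the **commutative** case, a single basis diagonalizes all three. Here Pinsker (1980) showed that linear estimators are asymptotically minimax over a broad class of ellipsoids. Donoho, Liu and MacGibbon (1990) showed that they never lose more than the **Ibragimov–Khasminskii constant** $\mu^*\le1.25$, which is the worst loss for a single bounded normal mean.

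Three quadratic forms rarely share a basis. Under **covariate shift**, the design is governed by the training inputs and the loss by an unrelated test distribution. Under **random design**, the basis changes with the sample. Juditsky and Nemirovski (2018) gave a guarantee for general fixed designs, with a logarithmic factor, and asked whether it could be significantly improved for ellipsoids. Their monograph (2020) replaces the logarithm by a large constant in this case, and Pathak, Wainwright and Xiao (2024) obtain a factor of 4, also for random designs. Lei, Hu and Lee (2021) reach 1.25 under covariate shift when the training and test covariances commute or the latter has rank one. To our knowledge, it has remained open whether the two sharp classical theorems hold in general.

**We prove that both theorems extend to arbitrary ellipsoids and quadratic losses: the constant $\mu^*$ for every fixed design, and a non-asymptotic form of Pinsker's theorem for every fixed or random design.** Write $R_{\rm lin}$ and $R^*$ for the linear and unrestricted minimax risks. Our results are as follows.

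- For fixed designs, $R_{\rm lin}\le\mu^*R^*$, and the constant is the best possible (Theorem 5.1).
- For all designs, $R_{\rm lin}\le R^*+25\,\bar r$, where $\bar r$ is the average risk of the hardest linear functional (Theorem 6.1). Thus $R^*/R_{\rm lin}\to1$ whenever $\bar r/R_{\rm lin}\to0$. As far as we know, the order of this remainder is new even for general diagonal ellipsoids.
- For boxes and other quadratically convex sets observed coordinatewise, $R_{\rm lin}\le1.9\,R^*$ under every quadratic loss (Theorem 7.3). The earlier general bound for boxes grows logarithmically with the dimension.

## 2 Related Work

Earlier comparisons of linear and nonlinear risk use one of two kinds of lower bound: *hardest subproblems* or *nearly Gaussian priors*.

The subproblem method restricts the signal to a set on which the problem becomes scalar. Ibragimov and Khasminskii (1984) and Donoho (1994) use segments to handle a single linear functional. Donoho, Liu and MacGibbon (1990) use inscribed boxes to handle diagonal problems. We also use an inscribed box. The new point is that the problem on this box can be bounded one coordinate at a time, although neither its design nor its loss is diagonal.

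The second method shrinks a Gaussian prior until it nearly fits in the constraint set. It originates with Pinsker (1980) and underlies the results of Juditsky and Nemirovski (2018) and of Pathak, Wainwright and Xiao (2024). The latter also recover sharp asymptotic constants in examples. Belitser and Levit (1995) study second-order behavior for diagonal ellipsoids. In isotropic problems, one can instead use the uniform prior on a sphere (Marchand, 1993; Dicker, 2016). Our second prior is an anisotropic substitute for it. We analyze this prior with a van Trees inequality along vector fields, in the tradition of Bobrovsky, Mayer-Wolf and Zakai (1987), Gill and Levit (1995) and Jupp (2010).

Minimax rates up to constants are known in related settings, including convex constraints with direct observations (Neykov, 2022) and kernel regression under covariate shift (Ma, Pathak and Wainwright, 2023). Our concern is the value of the risk itself.

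## 3 Background on Linear Minimax Estimation

### 3.1 The Estimation Problem

An unknown signal $x$ lies in a known subset $\mathcal X$ of a separable Hilbert space. We observe a bounded linear map $A$ into $\mathbb R^m$, called the **design**, together with
$$Y=Ax+\xi,\qquad \xi\sim N(0,I_m).$$
The design may be random. Its law is known and does not depend on $x$, and it is independent of $\xi$. We need no moment assumptions on $A$. The goal is to estimate $Bx$ for a fixed bounded operator $B$ into a Hilbert space. The **minimax risk** is
$$R^*=\inf_\eta\,\sup_{x\in\mathcal X}\ \mathbb E\|\eta(A,Y)-Bx\|^2 .$$
The **linear minimax risk** $R_{\rm lin}\ge R^*$ restricts the infimum to estimators $L(A)Y$, whose coefficients may depend on the design in any measurable way.

Until Section 7.3, $\mathcal X$ is the unit ball. This covers every ellipsoid $\{Sx:\|x\|\le1\}$, after replacing $A,B$ by $AS,BS$. Any known nonsingular noise covariance is covered by whitening. Appendix A reduces Theorems 5.1 and 6.1 to finite dimensions, so we take $x\in\mathbb R^d$ and $Bx\in\mathbb R^\nu$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

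### 3.2 Gaussian Prior Formulation

For $\Sigma\succeq0$, set $\hat A=A\Sigma^{1/2}$, $\hat B=B\Sigma^{1/2}$, and
$$K=\hat A^\top\hat A,\qquad U=(I+K)^{-1}\hat B^\top,\qquad C=\hat BU=U^\top(I+K)U. \tag{1}$$
Under the prior $N(0,\Sigma)$, the posterior covariance of $Bx$ is $C$. The Bayes risk is therefore $\Phi(\Sigma)=\mathbb E\operatorname{tr}C$. The following duality is known, and Appendix A includes a proof in the generality we need.

**Theorem 3.1** (Pilz, 1986; Pathak, Wainwright and Xiao, 2024). *For compact $\mathcal X\subset\mathbb R^d$,*
$$R_{\rm lin}=\max_{\Sigma\in\mathcal Q}\Phi(\Sigma),\qquad \mathcal Q=\operatorname{conv}\{xx^\top:x\in\mathcal X\}.$$

For the unit ball, $\mathcal Q=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le1\}$. From now on, $\Sigma$ denotes a maximizer. We assume $R_{\rm lin}>0$, since all our bounds are trivial otherwise. The prior $N(0,\Sigma)$ satisfies the constraint only on average. Our task is to replace it by a prior supported on $\mathcal X$ with almost the same Bayes risk.

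### 3.3 The Bounded Normal Mean

Let $\rho(\tau)$ be the minimax squared error for estimating $t\in[-\tau,\tau]$ from one draw of $N(t,1)$. It equals the Bayes risk of a least favorable prior on $[-\tau,\tau]$. The linear minimax risk in this problem is $\tau^2/(1+\tau^2)$, and by definition
$$\mu^*=\sup_{\tau>0}\frac{\tau^2}{(1+\tau^2)\,\rho(\tau)}. \tag{2}$$
These facts, and the numerical bound $1<\mu^*\le1.25$, can be found in Donoho, Liu and MacGibbon (1990).

## 4 Decoupling by Complementary Slackness

The maximizer $\Sigma$ has no general closed form. We only need its optimality condition, which we prove in Appendix B.

**Lemma 4.1** (Complementary Slackness). *There is $\lambda\ge0$ such that $\mathbb E[UU^\top]=\lambda\Sigma$.*

Here $\lambda$ is the multiplier of the trace constraint. The lemma says that the Gaussian posterior mean has the same mean squared bias at every unit vector in the range of $\Sigma$.

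For a fixed design, this supplies the missing orthogonality. Choose coordinates with $\Sigma=\operatorname{diag}(s_1,\dots,s_d)$. The rows of $U$ are then orthogonal, with squared lengths $\lambda s_i$. By (1),
$$R_{\rm lin}=\operatorname{tr}\big[(I+K)UU^\top\big]=\sum_{i=1}^d\lambda s_i(1+K_{ii}). \tag{3}$$
**Only the diagonal of $K$ appears, even though $K$ need not be diagonal.**

## 5 The Optimal Constant by an Inscribed Box

The box $\{x:|x_i|\le\sqrt{s_i}\}$ lies in the unit ball. We place a product prior on it and measure the error along the rows of $U$. To bound the error along row $i$, we reveal every coordinate of $x$ except the $i$th. What remains is a bounded normal mean problem whose linear risk is exactly the $i$th term of (3). This gives our first main result, proved in Appendix C.

**Theorem 5.1** (Multiplicative Guarantee). *Let $\mathcal X$ be the unit ball. For every fixed design $A$ and every $B$,*
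$$R_{\rm lin}\le\mu^*R^*.$$
*No smaller constant is valid for all $A$ and $B$.*

## 6 An Additive Guarantee via Spherical Priors

When many directions contribute to the risk, a box is wasteful, because it constrains each coordinate separately. To state a better bound, define
$$r(A)=\sup\big\{\|Bx\|^2:\ \|x\|^2+\|Ax\|^2\le1\big\},\qquad \bar r=\mathbb E\,r(A).$$
Equivalently, $r(A)=\|B(I+A^\top A)^{-1}B^\top\|$. Given $A$, the linear minimax risk for a scalar target $\langle w,Bx\rangle$ is $w^\top B(I+A^\top A)^{-1}B^\top w$. So $r(A)$ is the risk of the **hardest functional**, over unit vectors $w$.

**Theorem 6.1** (Additive Guarantee). *Let $\mathcal X$ be the unit ball. For every fixed or random design $A$ and every $B$,*
$$R_{\rm lin}-25\,\bar r\ \le\ R^*\ \le\ R_{\rm lin}.$$

The proof has three steps.

1. We append three slack coordinates to a Gaussian vector and normalize it onto the unit sphere. Dropping the slack coordinates gives a prior on the ball.
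2. We apply an information inequality along vector fields tangent to the spheres. Normalization acts on these fields by a simple rescaling, and tangency gives up only one direction.
3. We use Lemma 4.1 to charge the cost of the slack coordinates to $\bar r$.

### 6.1 Information Inequality along Vector Fields

We describe a prior as $x=\theta(g)$, where $g$ is a standard Gaussian vector in $\mathbb R^D$. For a vector field $u:\mathbb R^D\to\mathbb R^D$, write $\delta(u)=g\cdot u-\nabla\cdot u$ for its Gaussian divergence. The next lemma is a form of the van Trees inequality (proof in Appendix D).

**Lemma 6.2.** *Fix $A$. Let $\theta:\mathbb R^D\to\mathbb R^d$ be bounded, and let $u_1,\dots,u_\nu$ be vector fields. Suppose these maps are $C^1$ outside a subspace of codimension at least two, and that $u_k$, $\nabla u_k$ and $\nabla\theta$ are square integrable. Let $v_k=(\nabla\theta)u_k$ be the derivative of $\theta$ along $u_k$. Under the prior $x=\theta(g)$, every estimator satisfies*
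$$\mathbb E\|\eta-Bx\|^2\ \ge\ \sum_{k=1}^\nu\mathbb E\Big[2(Bv_k)_k-\|Av_k\|^2-\delta(u_k)^2\Big].$$

### 6.2 The Prior and Its Tangent Fields

Let $s=\|\Sigma\|\in(0,1]$ and $\tilde\Sigma=\Sigma\oplus sI_3$. Draw $g\sim N(0,I_{d+3})$, and let $g'$ consist of its first $d$ coordinates. Our **spherical prior** is
$$\theta(g)=\frac{\Sigma^{1/2}g'}{\sqrt q},\qquad q=g^\top\tilde\Sigma g. \tag{4}$$
It is supported on the unit ball and does not depend on the realized design.

The vector fields may depend on the design. Fix $A$, let $c=\|C\|$, and suppose $c>0$. Define
$$\tilde U=U\oplus\sqrt c\,I_3,\qquad z=\tilde U^\top\tilde\Sigma g,\qquad \Pi=I-\frac{zz^\top}{\|z\|^2},\qquad u_k=\sqrt q\,\tilde U\Pi e_k. \tag{5}$$
The derivative of $q$ along $u_k$ is $2\sqrt q\,z^\top\Pi e_k=0$, so these fields are tangent to the level sets of $q$. Appendix E evaluates the terms they contribute.

**Lemma 6.3** (Tangent Fields). *The prior (4) and the fields (5) satisfy the hypotheses of Lemma 6.2, and*
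$$\sum_{k=1}^\nu\Big[2(Bv_k)_k-\|Av_k\|^2\Big]\ \ge\ \operatorname{tr}C+\|U\|_F^2-2c, \tag{6}$$
$$\sum_{k=1}^\nu\mathbb E\,\delta(u_k)^2\ \le\ (1+3s)\|U\|_F^2+20c. \tag{7}$$

### 6.3 Averaging over the Design and Tightness

*Proof of Theorem 6.1.* By Lemmas 6.2 and 6.3, the Bayes risk of the prior (4), conditional on $A$, is at least
$$\operatorname{tr}C-3s\|U\|_F^2-22c.$$
This also holds when $c=0$, as the expression then vanishes. By (1), $U^\top U\preceq C$, so $\|UU^\top\|\le c$. Lemma 4.1 now gives
$$s\,\mathbb E\|U\|_F^2=s\lambda\operatorname{tr}\Sigma\le s\lambda=\big\|\mathbb E[UU^\top]\big\|\le\mathbb E\,c .$$
Averaging over $A$ yields $R^*\ge\Phi(\Sigma)-25\,\mathbb E\,c$. Finally,
$$c=\sup\big\{\|\hat Bt\|^2:\|t\|^2+\|\hat At\|^2\le1\big\}\le r(A),$$
because $x=\Sigma^{1/2}t$ has $\|x\|\le\|t\|$. Since $\Phi(\Sigma)=R_{\rm lin}$, the theorem follows. ∎

We have not optimized the constant 25. The order $\bar r$ cannot be improved, however large the ratio $R_{\rm lin}/\bar r$ is (proof in Appendix F).

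**Proposition 6.4.** *For every $d\ge2$ and $\epsilon>0$, some fixed-design problem on the unit ball of $\mathbb R^d$ has $\bar r>0$, $R_{\rm lin}\ge(d-\epsilon)\bar r$ and $R_{\rm lin}-R^*\ge(1-1/\mu^*-\epsilon)\bar r$.*

## 7 Applications

### 7.1 The Remainder in Pinsker's Theorem

Suppose a signal in an ellipsoid is observed directly, in white noise of level $\sigma$, under squared Euclidean loss. After normalization we have $B=\sigma A$, and hence $\bar r\le\sigma^2$.

**Corollary 7.1.** *For every ellipsoid in $\mathbb R^d$ and every $\sigma>0$, the direct problem satisfies $R_{\rm lin}-25\sigma^2\le R^*\le R_{\rm lin}$.*

The same bound holds for compact ellipsoids in $\ell_2$, since Pinsker's linear minimax risk is attained on a finite-dimensional section. For Sobolev ellipsoids of smoothness $\beta$, the risk has order $\sigma^{4\beta/(2\beta+1)}$. Pinsker's linear risk therefore gives this nonparametric quantity up to an error of parametric order.

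### 7.2 Kernel Regression under Covariate Shift

Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel satisfying $k(w,w)\le1$. We observe $Y_i=f(w_i)+\sigma\xi_i$ for $i\le n$, where $\|f\|_{\mathcal H}\le M$. The loss is the squared $L^2(P_{\rm test})$ error. Linear regression with bounded covariates is a special case.

**Corollary 7.2.** *For any fixed inputs and any $P_{\rm test}$, we have $R_{\rm lin}\le\mu^*R^*$. If the inputs are i.i.d. from $P_{\rm train}$ and $dP_{\rm test}/dP_{\rm train}\le\kappa$, then*
$$R_{\rm lin}-R^*\ \le\ \frac{25\kappa\,\big(2\sigma^2+5M^2\log(2n+1)\big)}{n}.$$

The proof is in Appendix G. It places no conditions on the eigenvalues or eigenfunctions of the kernel.

### 7.3 Boxes and Quadratically Convex Sets

Donoho, Liu and MacGibbon (1990) also treat compact convex sets $\mathcal X\subset\mathbb R^d$ that are invariant under coordinate sign changes and for which $\{(x_1^2,\dots,x_d^2):x\in\mathcal X\}$ is convex. We call such sets **quadratically convex**. They include boxes and $\ell_p$ balls with $p\ge2$. Their theorem needs a diagonal loss. For a box with a general loss, the bound of Juditsky and Nemirovski (2020) is $O(\log d)$. Lemma 6.2, applied to a different prior, gives a constant (proof in Appendix H).

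**Theorem 7.3.** *Let $\mathcal X$ be quadratically convex, and suppose $A^\top A$ is diagonal almost surely. Then $R_{\rm lin}\le1.9\,R^*$ for every $B$.*

## 8 Conclusion

On ellipsoids, the sharp classical comparisons between linear and nonlinear estimation do not require a common eigenbasis. For fixed designs, the worst possible ratio is exactly $\mu^*$. For all designs, the gap is at most the risk of a constant number of linear functionals. We leave three constants open: the best ratio for random designs, which lies between $\mu^*$ and 4, and the best constants in Theorems 6.1 and 7.3.

## Reproducibility Statement

All results are theoretical, and the deferred proofs appear in Appendices A to H. Beyond textbook analysis, they use the scalar facts in Section 3.3, Fan's minimax theorem, and one matrix inequality stated in Appendix G. The numerical bound on $\mu^*$ is quoted from the literature and is not used in any proof.

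## Appendix A: Duality and Reduction to Finite Dimensions

*Proof of Theorem 3.1.* The risk of a linear estimator at $x$ is $\mathcal R(L,xx^\top)$, where
$$\mathcal R(L,\Sigma)=\mathbb E\Big[\operatorname{tr}\big((B-LA)\Sigma(B-LA)^\top\big)+\|L\|_F^2\Big].$$
This is affine in $\Sigma$, so $R_{\rm lin}=\inf_L\sup_{\Sigma\in\mathcal Q}\mathcal R(L,\Sigma)$. For fixed $A$ and any factorization $\Sigma=FF^\top$, completing the square shows that the integrand has minimum
$$\operatorname{tr}\big[BF(I+F^\top A^\top AF)^{-1}F^\top B^\top\big]. \tag{8}$$
This equals $\operatorname{tr}C$ and is attained at $L_\Sigma=U^\top\hat A^\top$. Hence $R_{\rm lin}\ge\sup_{\mathcal Q}\Phi$. The supremum is attained, since $\Phi$ is continuous by dominated convergence.

For the reverse inequality, restrict to the linear space of those $L$ for which $(1+\|A\|)\|L(A)\|$ is bounded. On this space, $\mathcal R$ is finite and convex in $L$, and it is affine and continuous on the compact convex set $\mathcal Q$. The minimax theorem of Fan (1953) lets us exchange the infimum and the supremum. The estimators $L_\Sigma\mathbf 1[\|A\|\le t]$ belong to this space, and their risks at $\Sigma$ tend to $\Phi(\Sigma)$ as $t\to\infty$. So $R_{\rm lin}\le\max_{\mathcal Q}\Phi$. ∎

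We now justify working in finite dimensions. Let $\mathcal X$ be the unit ball of a separable Hilbert space, and let $V$ range over its finite-dimensional subspaces. On $\mathcal X\cap V$, estimates can be projected onto $BV$, so the restricted problem is finite-dimensional. Restriction cannot increase $R^*$ or $\bar r$. It therefore suffices to show that $R_{\rm lin}\le\sup_VR_{\rm lin}(\mathcal X\cap V)$.

Take any $a$ larger than this supremum. Work in the Hilbert space of maps $L(\cdot)$ with $\mathbb E\|L\|_F^2<\infty$. For $x\in\mathcal X$, consider the set of $L$ whose risk at $x$ is at most $a$. It is convex, it is closed by Fatou's lemma, and it is bounded because the risk dominates $\mathbb E\|L\|_F^2$. Hence it is weakly compact. Any finitely many points of $\mathcal X$ lie in some $V$, so finitely many of these sets always intersect. Thus all of them intersect, and $R_{\rm lin}\le a$.

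## Appendix B: Complementary Slackness Condition

*Proof of Lemma 4.1.* Let $H$ be symmetric with $\operatorname{tr}(H\Sigma)=0$. For small $|t|$, the matrix $\Sigma_t=\Sigma^{1/2}(I+tH)\Sigma^{1/2}$ lies in $\mathcal Q$. Applying (8) with $F=\Sigma^{1/2}(I+tH)^{1/2}$ gives
$$\Phi(\Sigma_t)=\mathbb E\operatorname{tr}\Big[\hat B\big((I+tH)^{-1}+K\big)^{-1}\hat B^\top\Big].$$
The middle matrix lies between $0$ and $I+tH$. So the derivative of the integrand is bounded uniformly in $A$ near $t=0$, and we may differentiate under the expectation. As $t=0$ is a maximum,
$$0=\frac{d}{dt}\Phi(\Sigma_t)\Big|_{t=0}=\mathbb E\operatorname{tr}(U^\top HU)=\operatorname{tr}\big(H\,\mathbb E[UU^\top]\big).$$
Thus $\mathbb E[UU^\top]$ is orthogonal to every symmetric matrix that is orthogonal to $\Sigma$. It must equal $\lambda\Sigma$ for some $\lambda$. Both matrices are positive semidefinite and $\Sigma\ne0$, so $\lambda\ge0$. ∎

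## Appendix C: Multiplicative Guarantee

*Proof of Theorem 5.1.* Take $\Sigma=\operatorname{diag}(s_i)$. By (3), $\lambda>0$. Let $\mathcal I=\{i:s_i>0\}$. Since $UU^\top=\lambda\Sigma$, there are orthonormal vectors $(o_i)_{i\in\mathcal I}$ in $\mathbb R^\nu$ such that row $i$ of $U$ is $\sqrt{\lambda s_i}\,o_i^\top$. The other rows vanish. From $\hat B=U^\top(I+K)$ we get
$$o_i^\top\hat Bt=\sqrt{\lambda s_i}\,\Big((1+K_{ii})t_i+\sum_{j\ne i}K_{ij}t_j\Big),\qquad i\in\mathcal I. \tag{9}$$

Put $\tau_i=\sqrt{K_{ii}}=\|\hat Ae_i\|$. Draw independent variables $t_i\in[-1,1]$ as follows. If $\tau_i>0$, let $\tau_it_i$ follow the least favorable prior on $[-\tau_i,\tau_i]$. If $\tau_i=0$, let $t_i$ be a uniform sign. The signal $x=\Sigma^{1/2}t$ satisfies $\|x\|^2\le\operatorname{tr}\Sigma\le1$, and $Y=\hat At+\xi$.

Fix $i\in\mathcal I$ and reveal $t_{-i}=(t_j)_{j\ne i}$. The observation then reduces to $t_i\hat Ae_i+\xi$. For $\tau_i>0$, its component along $\hat Ae_i$ is a sufficient statistic with law $N(\tau_it_i,1)$. By independence and (2),
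$$\mathbb E\operatorname{Var}(t_i\mid Y,t_{-i})=\frac{\rho(\tau_i)}{\tau_i^2}\ge\frac1{\mu^*(1+K_{ii})}.$$
For $\tau_i=0$ the left side is 1, so the same lower bound holds.

Now take any estimator $\eta$. Bessel's inequality, followed by (9) and (3), gives
$$
\begin{aligned}
\mathbb E\|\eta-Bx\|^2&\ge\sum_{i\in\mathcal I}\mathbb E\big(o_i^\top\eta-o_i^\top\hat Bt\big)^2\\
&\ge\sum_{i\in\mathcal I}\lambda s_i(1+K_{ii})^2\,\mathbb E\operatorname{Var}(t_i\mid Y,t_{-i})\\
&\ge\frac1{\mu^*}\sum_{i\in\mathcal I}\lambda s_i(1+K_{ii})=\frac{R_{\rm lin}}{\mu^*}.
\end{aligned}
$$
The scalar problems $A=B=\tau$ show, by (2), that the constant cannot be lowered. ∎

## Appendix D: Information Inequality

We use Gaussian integration by parts in the following form. Suppose $F$ is $C^1$ outside a subspace of codimension at least two, and $F$, $g_jF$ and $\partial F/\partial g_j$ are integrable. Then
$$\mathbb E[g_jF]=\mathbb E[\partial F/\partial g_j]. \tag{10}$$
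Indeed, almost every line parallel to the $j$th axis misses the subspace, so the scalar identity and Fubini's theorem apply.

*Proof of Lemma 6.2.* Projecting $\eta$ onto a ball that contains the range of $B\theta$ does not increase its error. So we may assume that $\Delta=\eta-B\theta(g)$ is bounded.

Let $\psi_k(g)=\mathbb E[\Delta_k\mid g]$. This function is bounded, and its gradient is at most a constant times $\|\nabla\theta\|$. Differentiating the Gaussian likelihood gives
$$u_k\cdot\nabla\psi_k=\mathbb E[\Delta_k\,\xi\cdot Av_k\mid g]-(Bv_k)_k.$$
Applying (10) to the coordinates of $\psi_ku_k$ gives $\mathbb E[u_k\cdot\nabla\psi_k]=\mathbb E[\Delta_k\,\delta(u_k)]$. Therefore
$$2\,\mathbb E(Bv_k)_k=2\,\mathbb E\big[\Delta_k\big(\xi\cdot Av_k-\delta(u_k)\big)\big]\le\mathbb E\Delta_k^2+\mathbb E\|Av_k\|^2+\mathbb E\,\delta(u_k)^2.$$
The last step uses $2ab\le a^2+b^2$ and the independence of $\xi$ and $g$. Summing over $k$ proves the lemma. ∎

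## Appendix E: Tangent Field Estimates

*Proof of Lemma 6.3.* The design is fixed throughout, and expectations are over $g$. Write $Q=\|z\|^2$.

**Regularity.** The slack coordinates give $Q\ge s^2c\,\chi^2_3$, where $\chi_3^2$ is the sum of their squares. So $\{z=0\}$ is a subspace of codimension at least three, and any polynomial in $\|g\|$ divided by $Q$ is integrable. Since $\|U\|^2\le c$, we have $\|\tilde U\|^2=c$, and hence $Q\le sc\,q$.

All our functions are smooth off $\{z=0\}$. The fields $u_k$ grow at most linearly, and $\nabla\theta$ and $\nabla u_k$ are bounded by a polynomial in $\|g\|$ divided by $\sqrt Q$. This verifies the hypotheses of Lemma 6.2. Every integrand below is bounded by a polynomial in $\|g\|$ divided by $Q$, which justifies each use of (10).

**Proof of (6).** Let $\Pi'$ be the upper left $\nu\times\nu$ block of $\Pi$. Then $\Pi'=I-yy^\top$ for a vector $y$ with $\|y\|\le1$. As the derivative of $q$ along $u_k$ vanishes, $v_k=\Sigma^{1/2}U\Pi'e_k$ for $k\le\nu$. The left side of (6) thus equals
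$$2\operatorname{tr}(C\Pi')-\operatorname{tr}\big(U^\top KU\,\Pi'^2\big)\ \ge\ 2\operatorname{tr}C-2c-\operatorname{tr}(U^\top KU).$$
By (1), $\operatorname{tr}(U^\top KU)=\operatorname{tr}C-\|U\|_F^2$, which gives (6).

**The divergences.** Let $\partial_k$ denote differentiation along $\tilde Ue_k$, for $k\le\nu+3$, and let $\partial$ be the vector of these operators. Define
$$h=\tilde U^\top g,\qquad \Gamma=\tilde U^\top\tilde U,\qquad T=\tilde U^\top\tilde\Sigma\tilde U,\qquad b=Tz/Q.$$
Then $\partial q=2z$ and $\partial Q=2Tz$. The Jacobians of $h$ and $z$ with respect to $\partial$ are $\Gamma$ and $T$.

For a field $w$ with values in $\mathbb R^{\nu+3}$, write $\partial^*w=\delta(\tilde Uw)=h\cdot w-\partial\cdot w$. For scalar $F$, we have
$$\partial^*(Fw)=F\,\partial^*w-w\cdot\partial F,\qquad\mathbb E[F\,\partial^*w]=\mathbb E[w\cdot\partial F]. \tag{11}$$
Set
$$Z=\partial^*(z/Q)=\frac{h\cdot z-\operatorname{tr}T+2\,z\cdot b}{Q}.$$
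The vector $\Pi e_k=e_k-z_kz/Q$ is orthogonal to $\partial q$. So the product rule in (11) gives $\delta(u_k)=\sqrt q\,S_k$, where $S=h-Zz+b$. The left side of (7) is therefore at most $\mathbb E[q\|S\|^2]$. Expanding the square and substituting the formula for $QZ$,
$$\|S\|^2=\|h\|^2+\|b\|^2+2\,h\cdot b-Z\,(h\cdot z+\operatorname{tr}T). \tag{12}$$

**An exact identity.** We multiply (12) by $q$ and compute three expectations. The Gaussian fourth-moment formula gives
$$\mathbb E[q\|h\|^2]=\operatorname{tr}\tilde\Sigma\,\operatorname{tr}\Gamma+2\operatorname{tr}T.$$
Next, use (11) with $w=z/Q$ and $F=q(h\cdot z+\operatorname{tr}T)$. Since $\partial(h\cdot z)=\Gamma z+Th$ and $\mathbb E[h\cdot z]=\operatorname{tr}T$,
$$\mathbb E\big[qZ(h\cdot z+\operatorname{tr}T)\big]=4\operatorname{tr}T+\mathbb E\Big[q\,\frac{z^\top\Gamma z}{Q}\Big]+\mathbb E[q\,h\cdot b].$$
Finally, $\partial\cdot b=\operatorname{tr}(T^2)/Q-2\|b\|^2$, so
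$$\mathbb E[q\,h\cdot b]=\mathbb E[\partial\cdot(qb)]=2\,\mathbb E[z\cdot b]+\operatorname{tr}(T^2)\,\mathbb E\frac qQ-2\,\mathbb E[q\|b\|^2].$$
Together these give
$$\mathbb E[q\|S\|^2]=\operatorname{tr}\tilde\Sigma\,\operatorname{tr}\Gamma-2\big(\operatorname{tr}T-\mathbb E[z\cdot b]\big)+\operatorname{tr}(T^2)\,\mathbb E\frac qQ-\mathbb E\Big[q\Big(\frac{z^\top\Gamma z}{Q}+\|b\|^2\Big)\Big]. \tag{13}$$

**Proof of (7).** The last term of (13) is nonpositive. For the second term, note that $\|T\|\le sc$ and that $T$ has a diagonal block $sc\,I_3$. So $z\cdot b\le sc$ and $\operatorname{tr}T\ge3sc$, and this term is at most $-4sc$.

For the third term, write $Q=g^\top\Lambda g$ with $\Lambda=\tilde\Sigma\tilde U\tilde U^\top\tilde\Sigma$. Then
$$\operatorname{tr}(T^2)=\operatorname{tr}(\tilde U^\top\Lambda\tilde U)\le c\operatorname{tr}\Lambda.$$
We have $\|\Lambda\|\le s^2c$, and $\Lambda$ has a diagonal block $s^2c\,I_3$. Hence $N=\operatorname{tr}\Lambda/\|\Lambda\|\ge3$. For $t\ge0$, concavity of the logarithm gives $1+2t\ell\ge(1+2t\|\Lambda\|)^{\ell/\|\Lambda\|}$ for each eigenvalue $\ell$ of $\Lambda$. Therefore
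$$\mathbb E[q\,e^{-tQ}]=\frac{\operatorname{tr}\big[\tilde\Sigma(I+2t\Lambda)^{-1}\big]}{\det(I+2t\Lambda)^{1/2}}\le\operatorname{tr}\tilde\Sigma\,\big(1+2t\|\Lambda\|\big)^{-N/2}.$$
Integrating over $t\in(0,\infty)$,
$$\mathbb E\frac qQ\le\frac{\operatorname{tr}\tilde\Sigma}{(N-2)\|\Lambda\|}\le\frac{3\operatorname{tr}\tilde\Sigma}{\operatorname{tr}\Lambda}.$$
So the third term of (13) is at most $3c\operatorname{tr}\tilde\Sigma$.

We have $\operatorname{tr}\tilde\Sigma\le1+3s$ and $\operatorname{tr}\Gamma=\|U\|_F^2+3c$. Thus
$$\mathbb E[q\|S\|^2]\le(1+3s)\big(\|U\|_F^2+6c\big)-4sc=(1+3s)\|U\|_F^2+6c+14sc.$$
Since $s\le1$, this proves (7). ∎

## Appendix F: Tightness of the Additive Guarantee

*Proof of Proposition 6.4.* For $\tau,t>0$, let $\beta^2=1/(1+\tau^2)$ and take
$$A=\operatorname{diag}(\tau,t,\dots,t),\qquad B=\operatorname{diag}(1,\beta t,\dots,\beta t).$$
Then $\bar r=\beta^2$. Evaluate $\Phi$ at the diagonal matrix with first entry $1-a$ and remaining entries $a/(d-1)$. Letting $t\to\infty$ and then $a\to0$, the value tends to $d\beta^2$. So $R_{\rm lin}\ge(d-\epsilon/2)\beta^2$ for large $t$.

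On the other hand, we can estimate the first coordinate by the scalar minimax rule, and each other coordinate of $Bx$ by $\beta Y_i$. This gives $R^*\le\rho(\tau)/\tau^2+(d-1)\beta^2$. By (2), we may choose $\tau$ at the outset so that $\rho(\tau)/\tau^2\le(1/\mu^*+\epsilon/2)\beta^2$. Both claims follow. ∎

## Appendix G: Kernel Regression

We use the following consequence of Lieb's concavity theorem (Tropp, 2012). For fixed symmetric matrices $H,D_1,\dots,D_n$ and independent uniform signs $\varepsilon_i$,
$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_i\varepsilon_iD_i\Big)\le\operatorname{tr}\exp\Big(H+\frac12\sum_iD_i^2\Big). \tag{14}$$

*Proof of Corollary 7.2.* The first claim is Theorem 5.1. For the second, we bound
$$r(A)=\sup\Big\{\|f\|^2_{L^2(P_{\rm test})}:\ \frac{\|f\|_{\mathcal H}^2}{M^2}+\sum_i\frac{f(w_i)^2}{\sigma^2}\le1\Big\}.$$
Define
$$\Xi=\sup_{\|f\|_{\mathcal H}\le1}\Big(n\|f\|^2_{L^2(P_{\rm train})}-2\sum_if(w_i)^2\Big)\ge0 .$$
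By homogeneity and the bound on the density ratio, $r(A)\le\kappa(2\sigma^2+M^2\Xi)/n$.

Let $(w_i')$ be an independent copy of the inputs. Let $J_i$ and $J_i'$ be the positive operators of rank at most one that represent $f\mapsto f(w_i)^2$ and $f\mapsto f(w_i')^2$. Both have norm at most 1. Set $F_i=J_i+J_i'$ and $D_i=J_i'-J_i$, so that
$$D_i^2\preceq2J_i^2+2J_i'^2\preceq2F_i.$$
Note that $J_i'-2J_i=-\frac12F_i+\frac32D_i$, and that swapping $w_i$ with $w_i'$ flips the sign of $D_i$. By Jensen's inequality and symmetry,
$$\mathbb E\,\Xi\le\mathbb E\,\lambda_{\max}(W),\qquad W=\sum_i\Big(-\frac12F_i+\frac32\varepsilon_iD_i\Big).$$
Given the inputs, we regard $W$ as a matrix of order $2n+1$, padded with zeros so that $\lambda_{\max}(W)\ge0$. By (14),
$$\mathbb E_\varepsilon\operatorname{tr}e^{2W/9}\le\operatorname{tr}\exp\sum_i\Big(-\frac{F_i}9+\frac{D_i^2}{18}\Big)\le2n+1.$$
Hence $\mathbb E\,\Xi\le\frac92\log(2n+1)$, and Theorem 6.1 gives the result. ∎

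## Appendix H: Quadratically Convex Sets

The prior below is a soft version of Gaussian sign rounding (Nesterov, 1998). Chen, Valiant and Valiant (2020) use sign rounding to compare the risk of a linear estimator with its semidefinite relaxation.

*Proof of Theorem 7.3.* Let $\Sigma$ attain the maximum in Theorem 3.1, and put $\tau_i=\sqrt{\Sigma_{ii}}$. By quadratic convexity, some $x\in\mathcal X$ has $|x_i|=\tau_i$ for all $i$. By sign invariance and convexity, $\mathcal X$ contains the box $\prod_i[-\tau_i,\tau_i]$.

We need a smooth $f:\mathbb R\to[-1,1]$ with bounded derivative such that, for $\gamma\sim N(0,1)$,
$$\mathbb Ef'(\gamma)^2\le1,\qquad\alpha=\mathbb Ef'(\gamma)>1.9^{-1/2}.$$
Start with $4t/3$ clipped to $[-1,1]$. Since $\mathbb P(|\gamma|\le3/4)\in(0.546,0.547)$, this function has $\mathbb Ef'(\gamma)^2<0.973$ and $\alpha>0.728>1.9^{-1/2}$. Both inequalities survive a slight mollification.

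Let $G=\Sigma^{1/2}g$ with $g\sim N(0,I_d)$, and set $\theta_i=\tau_if(G_i/\tau_i)$. Coordinates with $\tau_i=0$ are set to zero and can be ignored, as the corresponding rows of $\Sigma^{1/2}$ vanish. This prior is supported on the box.

Fix $A$ and apply Lemma 6.2 with the constant fields $u_k=\alpha Ue_k$. Then $v_k=\alpha F\Sigma^{1/2}Ue_k$, where $F=\operatorname{diag}(f'(G_i/\tau_i))$. We have $\mathbb EF=\alpha I$. Because $A^\top A$ is diagonal, we also have $\mathbb E[FA^\top AF]\preceq A^\top A$. The Bayes risk given $A$ is therefore at least
$$2\alpha^2\operatorname{tr}C-\alpha^2\operatorname{tr}(U^\top KU)-\alpha^2\|U\|_F^2=\alpha^2\operatorname{tr}C.$$
Averaging over $A$ gives $R^*\ge\alpha^2R_{\rm lin}\ge R_{\rm lin}/1.9$. ∎
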